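\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2.85cm,bottom=2.85cm]{geometry}
\usepackage{hyperref}

\providecommand{\keywords}[1]{\textbf{\textit{Key words ---}} #1}
\providecommand{\MSC}[1]{\textbf{\textit{MSC ---}} #1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hk}{\mathcal{H}_k(\Omega)}
\newcommand{\Hkt}{\mathcal{H}_k(\tilde\Omega)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{A short convergence proof for the recovery of optimal value functions that lie in a reproducing kernel Hilbert space}
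\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ehring, Azmi and Haasdonk approximate the optimal value function $v^*$ of an infinite-horizon control-affine problem by minimal-norm collocation of the Hamilton-Jacobi-Bellman (HJB) equation. The data are $C^1$, the state cost is positive definite, the control cost is quadratic, and $v^*$ lies in a reproducing kernel Hilbert space (RKHS) of $C^1$ functions. Their main result is convergence in the RKHS norm for nested collocation sets with dense union. It is global if the RKHS consists of analytic functions, and local around the origin if $v^*$ obeys two-sided quadratic bounds that are also imposed in the scheme. We give a short, self-contained proof of both statements. The stability analysis of closed-loop trajectories in the original proof is replaced by the first-order condition at a minimum of one auxiliary function. A separate argument shows that local convergence requires neither analyticity nor quadratic bounds.
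\end{abstract}

\noindent\keywords{Optimal value function, Hamilton-Jacobi-Bellman equation, Comparison principle, Kernel collocation, Optimal recovery}

\noindent\MSC{49L20, 46E22, 35F21, 49N35}

\section{Introduction}

An optimal feedback law can be read off from the gradient of the optimal value function, so it matters whether a numerical scheme converges to this function. We consider the question for the control-affine system
\begin{equation}\label{eq:ode}
 \dot\bx(t)=f(\bx(t))+g(\bx(t))\bu(t),\qquad \bx(0)=x\in\R^N,
\end{equation}
with inputs $\bu\in\mathcal U_\infty:=L^\infty([0,\infty);\R^M)$ and Carath\'eodory solutions $\bx$. Write $\|u\|_R^2:=\langle u,Ru\rangle$. The optimal value function (OVF) is
\begin{equation}\tag{OCP}
 v^*(x):=\inf_{\bu\in\mathcal U_\infty}J_\infty(x,\bu),\qquad
 J_T(x,\bu):=\int_0^T\bigl[h(\bx(t))+\|\bu(t)\|_R^2\bigr]\dt ,
\end{equation}
where $J_\infty(x,\bu):=\infty$ if $\bx$ blows up in finite time. The following hypothesis is in force throughout.

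\begin{assumption}\label{as:data}
The maps $f\colon\R^N\to\R^N$, $g\colon\R^N\to\R^{N\times M}$ and $h\colon\R^N\to\R$ are $C^1$, with $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$. The matrix $R$ is symmetric positive definite. The set $\Omega\subset\R^N$ is open and connected, and $0\in\Omega$.
\end{assumption}

\noindent The Hamiltonian of the problem is
\begin{equation}\label{eq:H}
 H(x,p):=\min_{u\in\R^M}\bigl\{\langle f(x)+g(x)u,p\rangle+h(x)+\|u\|_R^2\bigr\}
 =\langle f(x),p\rangle-\tfrac14\|g(x)^\top p\|_{R^{-1}}^2+h(x).
\end{equation}
If $v^*\in C^1(\Omega)$, it solves the Hamilton-Jacobi-Bellman (HJB) equation $H(x,\nabla v(x))=0$ in $\Omega$. The equation generally has other solutions as well, and no data are given on $\partial\Omega$. Ehring, Azmi and Haasdonk \cite{EAH} therefore impose it, together with either nonnegativity or quadratic bounds, at finitely many points, and select a function of least norm in a reproducing kernel Hilbert space (RKHS) that contains $v^*$. Their main result \cite[Theorems~4.1 and~4.2]{EAH} is that these functions converge to $v^*$ as the points fill $\Omega$: globally for an RKHS of analytic functions, and near the origin under quadratic bounds. The purpose of this article is to simplify the proof.

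\medskip
\noindent Three lines of earlier work are relevant.\\
\textbf{Verification along trajectories.} Most of the proof in \cite{EAH} goes into showing that a nonnegative $C^1$ solution vanishing at the origin equals $v^*$ nearby. This is done in six steps \cite[Appendix~A.1]{EAH}. They construct forward-invariant sets for two closed-loop systems, prove convergence to the origin with Barbalat's lemma, and compare costs in each direction by a separate argument. Liu \cite[Theorem~2]{Liu} has since obtained error bounds on sublevel sets for approximate solutions with locally Lipschitz gradient, also through closed-loop stability.\\
\textbf{Comparison principles.} Two classical devices give uniqueness for undiscounted equations without trajectories. One is a bounded change of the unknown, as in the Kru\v zkov transform \cite{Kruzkov,BCD} and in Zubov's method \cite{CGW}. The other, used by Ishii \cite{Ishii}, makes a subsolution strict by taking a convex combination with a strict subsolution. Our argument combines these two ideas. For uniqueness of viscosity solutions when the running cost may vanish, see \cite{Malisoff,MS}.\\
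\textbf{Nonlinear optimal recovery.} Chen, Hosseini, Owhadi and Stuart \cite{CHOS} proved convergence of minimal-norm kernel collocation by compactness, assuming a unique solution. Bacchetta, Ehring and Haasdonk \cite[Proposition~4.1]{BEH} obtain convergence in the RKHS norm to the set of minimal-norm solutions without uniqueness. Lemma~\ref{lem:compact} below is their argument, written for nested point sets and with inequality constraints. We claim no novelty for it.

\medskip
\noindent The contribution is in Section~\ref{sec:ver}, where the six steps are replaced by one inequality between two arbitrary nonnegative solutions that vanish at the origin. Its proof uses only the concavity of $H$ in $p$, the positivity of $h$, and the vanishing of the gradient at an interior minimum. The dynamics enter solely through the standard fact that $v^*$ solves the HJB equation, which \cite{EAH} quotes and which we prove in Appendix~\ref{app:hjb}. Section~\ref{sec:kernel} contains the compactness argument. Section~\ref{sec:conv} deduces both convergence theorems and then adds a local one that needs neither analyticity nor quadratic bounds. Section~\ref{sec:concl} concludes. No result of \cite{EAH} is used.

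\section{Verification of the OVF by comparison}\label{sec:ver}

We call $v\in C^1(\Omega)$ a \emph{candidate} if it satisfies the verification conditions
\[
 v(0)=0,\qquad v(x)\ge0\quad\text{and}\quad H(x,\nabla v(x))=0\qquad\text{for all }x\in\Omega .
\]

\begin{lemma}\label{lem:hjb}
If $v^*\in C^1(\Omega)$, then $v^*$ is a candidate.
\end{lemma}
\begin{proof}
This is standard dynamic programming; see Appendix~\ref{app:hjb}.
\end{proof}

\noindent Since $H$ is concave in $p$ and $H(x,0)=h(x)$, every candidate $v$ satisfies
\begin{equation}\label{eq:strict}
 H(x,\theta\nabla v(x))\ \ge\ (1-\theta)h(x)\ >\ 0\qquad\text{for }x\in\Omega\setminus\{0\},\ 0\le\theta<1 .
\end{equation}
So $\theta\nabla v(x)$ cannot be the gradient of a candidate at $x$. This is enough to compare two candidates.

\begin{theorem}[Comparison below a level]\label{thm:comp}
Let $v,w$ be candidates, let $K\subset\Omega$ be compact, and let $c>0$. If $w\ge c$ on $\partial K$, then
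\[
 w\ge\min\{v,c\}\quad\text{on }K .
\]
If also $v\ge c$ on $\partial K$, then $v=w$ on $\{x\in K: w(x)<c\}$.
\end{theorem}

\begin{proof}
For $m\in\N$ and $t\ge0$ let
\[
 \phi_m(t):=\frac{ct}{(c^m+t^m)^{1/m}},\qquad\text{so that}\qquad
 \phi_m'(t)=\bigl(1+(t/c)^m\bigr)^{-1-1/m}.
\]
Then $\phi_m(0)=0$, $\phi_m<c$, and $0<\phi_m'(t)<1$ for $t>0$. Suppose that $w-\phi_m\circ v$ has a negative minimum over $K$, attained at $x$. Then
\[
 0\le w(x)<\phi_m(v(x))<c .
\]
Hence $x\notin\partial K$ and $v(x)>0$; in particular $x\neq0$. At this interior minimum,
\[
 \nabla w(x)=\theta\nabla v(x)\qquad\text{with }\theta:=\phi_m'(v(x))\in(0,1).
\]
By \eqref{eq:strict}, $H(x,\nabla w(x))>0$, a contradiction. Thus $w\ge\phi_m\circ v$ on $K$. The first claim follows because $\phi_m(t)\to ct/\max\{t,c\}=\min\{t,c\}$ as $m\to\infty$.

If also $v\ge c$ on $\partial K$, we may exchange $v$ and $w$ and obtain $\min\{v,c\}=\min\{w,c\}$ on $K$. This gives the second claim.
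\end{proof}

\noindent From now on, $B_r$ is the open ball of radius $r$ about the origin, and $r>0$ is fixed with $\overline{B_r}\subset\Omega$.

\begin{corollary}\label{cor:ver}
Let $v^*\in C^1(\Omega)$ and let $v$ be a candidate.
\begin{enumerate}
 \item[(1)] $v=v^*$ in a neighborhood of the origin.
 \item[(2)] If $v$ and $v^*$ are real-analytic on $\Omega$, then $v=v^*$ on $\Omega$.
 \item[(3)] If $0<\alpha\le\beta$ and both $v(x)$ and $v^*(x)$ lie in $[\alpha\|x\|^2,\beta\|x\|^2]$ for all $x\in\Omega$, then $v=v^*$ on $B_{r\sqrt{\alpha/\beta}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:hjb}, Theorem~\ref{thm:comp} applies with $w=v^*$ and $K=\overline{B_r}$.

(1) A zero $x$ of a candidate is a minimum point, so $h(x)=H(x,0)=0$ and $x=0$. We can therefore take $c:=\min_{\partial K}\min\{v,v^*\}>0$.

(2) Real-analytic functions on a connected open set coincide if they agree on a nonempty open subset \cite{KP}. Now use (1).

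(3) Take $c:=\alpha r^2$ and note that $v^*<c$ on $B_{r\sqrt{\alpha/\beta}}\subset K$.
\end{proof}

\section{Background on kernels and optimal recovery}\label{sec:kernel}

Let $k$ be a positive definite kernel on $\Omega$ with RKHS $\Hk$. For $\emptyset\ne\tilde\Omega\subset\Omega$, let $\Hkt$ be the RKHS of the restricted kernel. We use two basic facts \cite{Aronszajn}: point evaluations are bounded on $\Hk$, and restriction maps $\Hk$ into $\Hkt$ with
\begin{equation}\label{eq:restr}
 \|\xi\|_{\Hkt}\le\|\xi\|_{\Hk}.
\end{equation}

\begin{assumption}\label{as:kernel}
We have $v^*\in\Hk\subset C^1(\Omega)$. The sets $X_1\subset X_2\subset\dots\subset\Omega\setminus\{0\}$ are finite, and their union is dense in $\Omega$.
\end{assumption}

\noindent The inclusion $\Hk\subset C^1(\Omega)$ gives meaning to the gradients in the scheme. It holds for the kernels used in \cite{EAH}, namely those with an analytic RKHS and those of class $C^2(\Omega\times\Omega)$ \cite[Theorem~10.45]{Wendland}.

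\begin{definition}[The recovery problems of \cite{EAH}]
Fix one of the two side conditions
\[
 \mathrm{(P)}\quad v(x)\ge0,\qquad\qquad
 \mathrm{(Q)}\quad \alpha\|x\|^2\le v(x)\le\beta\|x\|^2,\quad\text{where }0<\alpha\le\beta .
\]
For $X\subset\Omega$, let $\F(X)$ be the set of $v\in\Hk$ with $v(0)=0$ that satisfy $H(x,\nabla v(x))=0$ and the side condition at every $x\in X$. A \emph{recovery sequence} is a sequence $(v_n)$ in which each $v_n$ is an element of least norm in $\F(X_n)$.
\end{definition}

\noindent For either side condition, the elements of $\F(\Omega)$ are candidates.

\begin{lemma}\label{lem:compact}
Let Assumption~\ref{as:kernel} hold and let $v^*\in\F(\Omega)$. Then recovery sequences exist. If all elements of $\F(\Omega)$ agree with $v^*$ on a nonempty set $\tilde\Omega\subset\Omega$, then $\|v_n-v^*\|_{\Hkt}\to0$ for every recovery sequence.
\end{lemma}

\begin{proof}
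Evaluation of a partial derivative at a point is a pointwise limit on $\Hk$ of difference quotients, so it is bounded by the Banach-Steinhaus theorem. Weak convergence in $\Hk$ thus implies pointwise convergence of values and gradients, and each $\F(X_n)$ is weakly sequentially closed. As it contains $v^*$, it has an element of least norm. The sets $\F(X_n)$ decrease, and by density and continuity their intersection is $\F(\Omega)$.

Since $\|v_n\|_{\Hk}\le\|v^*\|_{\Hk}$, every subsequence of $(v_n)$ has a further subsequence with a weak limit $v$. This limit lies in every $\F(X_n)$. Hence $v\in\F(\Omega)$, and $\|v_n\|_{\Hk}\le\|v\|_{\Hk}$ for all $n$ by minimality. Along the further subsequence, $v=v^*$ on $\tilde\Omega$ and \eqref{eq:restr} give
\[
 \|v_n-v^*\|_{\Hkt}^2\ \le\ \|v_n-v\|_{\Hk}^2\ \le\ 2\|v\|_{\Hk}^2-2\langle v_n,v\rangle_{\Hk}\ \longrightarrow\ 0 .
\]
The first subsequence was arbitrary, so the left-hand side tends to zero along the whole sequence.
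\end{proof}

\section{Convergence to the Optimal Value Function}\label{sec:conv}

\subsection{The analytic case}

\begin{theorem}[{\cite[Theorem~4.1]{EAH}}]\label{thm:analytic}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold, and let $\Hk$ consist of real-analytic functions. Then every recovery sequence for \textup{(P)} satisfies
\[
 \lim_{n\to\infty}\|v_n-v^*\|_{\Hk}=0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hjb} and Corollary~\ref{cor:ver}(2), $\F(\Omega)=\{v^*\}$. Apply Lemma~\ref{lem:compact} with $\tilde\Omega=\Omega$.
\end{proof}

\subsection{The case of quadratic bounds}

\begin{theorem}[{\cite[Theorem~4.2]{EAH}}]\label{thm:quadratic}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold, and let $0<\alpha\le\beta$ be such that $\alpha\|x\|^2\le v^*(x)\le\beta\|x\|^2$ on $\Omega$. Let $\overline{B_r}\subset\Omega$ and $\tilde\Omega:=B_{r\sqrt{\alpha/\beta}}$. Then every recovery sequence for \textup{(Q)} satisfies
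\[
 \lim_{n\to\infty}\|v_n-v^*\|_{\Hkt}=0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hjb}, $v^*\in\F(\Omega)$. By Corollary~\ref{cor:ver}(3), all elements of $\F(\Omega)$ agree with $v^*$ on $\tilde\Omega$. Apply Lemma~\ref{lem:compact}.
\end{proof}

\noindent This completes the proof of the main result of \cite{EAH}. The boundedness of $\Omega$, assumed in \cite[Theorem~4.2]{EAH}, was not needed. In the local case it matters that Lemma~\ref{lem:compact} compares $v_n$ with the weak limit $v$. Comparison with $v^*$ alone bounds $\|v_n\|_{\Hkt}$ by $\|v^*\|_{\Hk}$, which may exceed $\|v^*\|_{\Hkt}$, and so does not turn weak convergence on $\tilde\Omega$ into strong convergence.

\subsection{Local recovery without analyticity or quadratic bounds}

The quadratic bounds served only to make the neighborhood in Corollary~\ref{cor:ver}(1) independent of the candidate. A continuation argument shows that such a neighborhood exists without them. This supplement plays no role in the proofs above.

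\begin{theorem}\label{thm:extra}
Let Assumption~\ref{as:data} hold and let $v^*\in C^1(\Omega)$. For a compact neighborhood $K\subset\Omega$ of the origin, put
\[
 c^*:=\min_{\partial K}v^*>0,\qquad \tilde\Omega:=\{x\in K: v^*(x)<c^*\}.
\]
Then every candidate equals $v^*$ on $\tilde\Omega$. If Assumption~\ref{as:kernel} holds as well, every recovery sequence for \textup{(P)} converges to $v^*$ in $\Hkt$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Both convergence theorems of \cite{EAH} follow from weak compactness and the inequality $w\ge\min\{v,c\}$ of Theorem~\ref{thm:comp}. The proof needs no closed-loop system, invariant set or stability theorem, and it does not use the existence of an optimal control. As in \cite{EAH}, the OVF must be $C^1$ and belong to the RKHS, and the statements concern exact minimizers of the collocation problems. We obtain no rates and say nothing about the convergence of policy iteration. Since \eqref{eq:strict} leaves a margin of $(1-\theta)h$, it is natural to ask whether the same argument, combined with sampling inequalities, leads to rates.

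\appendix

\section{Proof of Lemma \ref{lem:hjb}}\label{app:hjb}

This is the usual dynamic programming argument \cite[Chapter~III]{BCD}, arranged to allow an unbounded control set. Clearly $v^*\ge0$, and the input $\bu=0$ gives $v^*(0)=0$. Put
\[
 L(y,u):=\langle f(y)+g(y)u,\nabla v^*(y)\rangle+h(y)+\|u\|_R^2,
 \qquad\text{so that}\qquad \min_u L(y,u)=H(y,\nabla v^*(y)).
\]
Fix $x\in\Omega$, and let $\bu$ be an input whose trajectory stays in $\Omega$ on $[0,\tau]$. The number $J_\tau(x,\bu)+v^*(\bx(\tau))$ is the infimum of $J_\infty(x,\cdot)$ over the inputs that agree with $\bu$ on $[0,\tau]$. It therefore lies between $v^*(x)$ and $J_\infty(x,\bu)$. By the chain rule,
\begin{equation}\label{eq:dpp}
 0\ \le\ \int_0^\tau L(\bx(t),\bu(t))\dt\ \le\ J_\infty(x,\bu)-v^*(x).
\end{equation}
Taking constant inputs, dividing the left inequality by $\tau$ and letting $\tau\to0$ gives $H(x,\nabla v^*(x))\ge0$.

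Suppose that $H(x,\nabla v^*(x))>0$. Then $L>0$ on $D\times\R^M$ for a closed ball $D\subset\Omega$ with center $x$ and radius $\rho>0$. Since $L$ is continuous and grows quadratically in $u$, uniformly on $D$, there is $\delta>0$ with
\[
 L(y,u)\ge\delta\bigl(1+\|f(y)+g(y)u\|\bigr)\qquad\text{on }D\times\R^M .
\]
For any input of finite cost, let $\tau$ be the first time at which $\tau+\|\bx(\tau)-x\|=\rho$. The trajectory stays in $D$ up to this time, so \eqref{eq:dpp} yields
\[
 J_\infty(x,\bu)-v^*(x)\ \ge\ \delta\int_0^\tau\bigl(1+\|\dot\bx(t)\|\bigr)\dt\ \ge\ \delta\rho .
\]
This contradicts the definition of $v^*(x)$ as an infimum. \qed

\section{Proof of Theorem \ref{thm:extra}}\label{app:extra}

Let $v$ be a candidate. All level and sublevel sets below are taken within $K$, and points of $K$ with $v^*<c^*$ are interior to $K$. Put
\[
 s:=\sup\bigl\{t\in(0,c^*]:\ v=v^*\text{ on }\{v^*<t\}\bigr\}.
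\]
Candidates are positive away from the origin, so Theorem~\ref{thm:comp} gives $s\ge\min_{\partial K}\min\{v,v^*\}>0$. Moreover, $v=v^*$ on the open set $\{v^*<s\}$. Suppose that $s<c^*$.

On $\Sigma:=\{v^*=s\}$ we have $H(x,0)=h(x)>0$ and therefore $\nabla v^*\ne0$. Each point of $\Sigma$ is thus a limit of points of $\{v^*<s\}$, so $v=s$ and $\nabla v=\nabla v^*$ on $\Sigma$. By compactness, there is $t\in(s,c^*)$ with
\[
 \langle\nabla v,\nabla v^*\rangle>0\qquad\text{on }A:=\{s\le v^*\le t\}.
\]
From any point of $A\setminus\Sigma$, a short step in the direction $-\nabla v^*$ stays in $A$ and decreases $v$. Hence $v$ attains its minimum over the compact set $A$ only on $\Sigma$, that is, $v>s$ on $A\setminus\Sigma$.

The boundary of the compact set $K':=\{v^*\le t\}$ lies in $\{v^*=t\}\subset A\setminus\Sigma$. Consequently $c:=\min_{\partial K'}\min\{v,v^*\}$ belongs to $(s,t]$. Theorem~\ref{thm:comp}, applied on $K'$, gives $v=v^*$ on $\{v^*<c\}$, which contradicts the definition of $s$. Thus $s=c^*$ and $v=v^*$ on $\tilde\Omega$. The convergence statement now follows from Lemmas~\ref{lem:hjb} and~\ref{lem:compact}. \qed

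\end{document}
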